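# Full convergence of nonmonotone multiobjective memory gradient algorithms, and its failure for the Fletcher–Reeves method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the whole sequence generated by a memory gradient or nonlinear conjugate gradient method converges on smooth convex problems. We consider a class of methods with nonnegative memory coefficients and a max-type or average-type nonmonotone line search. If the search direction is bounded by some positive power of the norm of the steepest descent direction, then the iterates converge to a weak Pareto optimal point whenever their limiting objective values can be attained. No angle condition or Kurdyka–Łojasiewicz inequality is needed. The estimates are dimension-free, and the result holds in Hilbert space with weak convergence. The power cannot be zero: we construct a smooth convex coercive function on $\mathbb R^3$ on which the Fletcher–Reeves and Dai–Yuan methods, with exact line searches, bounded directions and bounded Armijo stepsizes, generate a nonconvergent sequence.

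## 1. Introduction

A multiobjective optimization problem (in short, MOP) asks for points at which several objectives cannot all be improved. The basic descent method [1] moves along the steepest common descent direction $v(x_k)$. To speed it up without storing matrices, one adds earlier directions:
$$d_k=\gamma_kv(x_k)+\sum_{j=1}^{N_k}\beta_{kj}d_{k-j},\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad N_k=\min\{k,N\}.\tag{1.1}$$
The case $N=1$, $\gamma_k=1$ gives the nonlinear conjugate gradient (in short, CG) methods [2–4], extended to (MOP) in [5]. The general case gives the memory gradient (in short, MG) methods [6, 7].

Peng, Zhang and Yao [8] combined (1.1) with the max-type and average-type nonmonotone line searches of [9–11]. They announce that the full sequence converges to a weak Pareto optimal point, but their theorems assert only $\liminf\|v(x_k)\|=0$. This is also the standard conclusion for CG methods [3–5, 12]. To our knowledge, convergence of the iterates of these methods on general smooth convex problems has not been settled even for one objective.

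Three approaches to full convergence are available.

- Steepest descent with bounded Armijo stepsizes is quasi-Fejér on convex problems [13–15]. This argument uses that each step is parallel to $v(x_k)$.
- Inertial methods can be treated when the momentum coefficient stays below a constant less than one [16], or follows a prescribed schedule [17–19]. In a CG method this coefficient is $\alpha_k\beta_{k1}/\alpha_{k-1}$, which depends on the data and may exceed one.
- The Kurdyka–Łojasiewicz inequality covers many monotone and nonmonotone methods [20, 21], but smooth convex functions need not satisfy it [22].

This paper contains two main results. Theorem 4.1 proves full convergence on convex problems for a class of methods (1.1) with $\beta_{kj}\ge0$ and
$$\|d_k\|\le\kappa\big(\|v(x_k)\|+\|v(x_k)\|^p\big)\quad\text{for some }p\in(0,1].$$
The class contains the algorithms of [8] under a safeguard, without which the announced result is false. It also contains restarted versions of the nonnegative Polak–Ribière–Polyak and Liu–Storey methods, and every CG method after a truncation. When $p<1$, the angle between $d_k$ and $v(x_k)$ may tend to $\pi/2$. General descent directions can then fail already in the plane, so convergence is due to the memory structure.

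Theorem 5.1 shows that the result fails for $p=0$, and the counterexample is a run of the unmodified Fletcher–Reeves method. Bolte and Pauwels [22] showed that steepest descent with exact line search may fail to converge. In our example the exact steps also satisfy the stepsize conditions under which steepest descent does converge, so the failure comes from the choice of $\beta_{k1}$.

Section 2 collects notation and known facts. Section 3 describes the algorithms, and Section 4 proves their full convergence. Section 5 gives the counterexample, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^n$. We write $\Xi_m=\{1,\dots,m\}$, $e=(1,\dots,1)^\top\in\mathbb R^m$ and $t_+=\max\{t,0\}$. Inequalities between vectors are componentwise. We consider
$$\min_{x\in\mathcal H}F(x)=(F_1(x),\dots,F_m(x))^\top,\tag{MOP}$$
where each $F_i$ has an $L$-Lipschitz gradient.

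**Definition 2.1.** A point $x$ is *weak Pareto optimal* if there is no $z$ with $F(z)<F(x)$.

Put $\|JF(x)\|=\max_i\|\nabla F_i(x)\|$ and
$$\psi(x,d)=\max_{i\in\Xi_m}\langle\nabla F_i(x),d\rangle,\qquad v(x)=\arg\min_d\Big\{\psi(x,d)+\tfrac12\|d\|^2\Big\}.$$
This subproblem can be restricted to the span of the gradients, so the following standard facts hold in $\mathcal H$.

**Proposition 2.1** [1, 5].

(i) $v(x)=-\sum_i\lambda_i(x)\nabla F_i(x)$ for some $\lambda(x)\ge0$ with $\sum_i\lambda_i(x)=1$, and $\psi(x,v(x))=-\|v(x)\|^2$.

(ii) $\psi(x,\cdot)$ is sublinear, and
$$\psi(x,d)\ge-\langle v(x),d\rangle,\qquad|\psi(x,d)|\le\|JF(x)\|\|d\|,\qquad|\psi(x,d)-\psi(y,d)|\le L\|x-y\|\|d\|.$$

(iii) If the $F_i$ are convex, then $x$ is weak Pareto optimal if and only if $v(x)=0$.

**Proposition 2.2** (Opial's lemma [23]). Let $Z\subset\mathcal H$ be nonempty. If $\lim_k\|x_k-z\|$ exists and is finite for every $z\in Z$, and every weak cluster point of $\{x_k\}$ lies in $Z$, then $\{x_k\}$ converges weakly to a point of $Z$.

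**Proposition 2.3** ([24]; see [25] for finite families). Let $(x_k,g_k,f_k)$ be any family in $\mathcal H\times\mathcal H\times\mathbb R$. Suppose that for some $L'>0$,
$$f_j-f_k-\langle g_k,x_j-x_k\rangle\ge\frac1{2L'}\|g_j-g_k\|^2\quad\text{for all }j,k.$$
Then there is a convex function $f$ on $\mathcal H$ with Lipschitz gradient such that $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.

## 3. Nonmonotone multiobjective memory gradient algorithms

The line search compares $F(x_{k+1})$ with a reference vector $C_k$. The *max-type* rule, with an integer $M\ge0$, is
$$C_k^i=\max_{0\le j\le\min\{k,M\}}F_i(x_{k-j}).\tag{3.1}$$
The *average-type* rule, with $0\le\eta_k\le\eta<1$, $Q_0=1$ and $C_0=F(x_0)$, is
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+F(x_{k+1})}{Q_{k+1}}.\tag{3.2}$$
Both include the monotone rule $C_k=F(x_k)$.

**Algorithm 3.1: General nonmonotone MG algorithm**

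*Step 0.* Choose $x_0$, one of the rules (3.1) and (3.2), an integer $N\ge1$, and constants $\rho\in(0,1)$, $p\in(0,1]$, $0<a\le b$, $0<\gamma_{\min}\le\gamma_{\max}$ and $c,\kappa>0$. Set $k:=0$.

*Step 1.* Compute $v_k=v(x_k)$. If $v_k=0$, stop.

*Step 2.* Choose $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ and $\beta_{kj}\ge0$ such that the direction (1.1) satisfies
$$\sum_{j=1}^{N_k}\beta_{kj}\|d_{k-j}\|\le\|d_k\|,\tag{D1}$$
$$\psi(x_k,d_k)\le-c\|v_k\|^2,\tag{D2}$$
$$\|d_k\|\le\kappa\big(\|v_k\|+\|v_k\|^p\big).\tag{D3}$$

*Step 3.* Choose $\alpha_k$ such that
$$F(x_k+\alpha_kd_k)\le C_k+\rho\alpha_k\psi(x_k,d_k)e,\tag{S1}$$
$$a\|v_k\|^2\le\alpha_k\|d_k\|^2\le b\|v_k\|^2.\tag{S2}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, compute $C_{k+1}$, increase $k$ by one and go to Step 1.

**Remark 3.1.** Condition (D1) limits cancellation among the terms of (1.1). It does not require $\sum_j\beta_{kj}\le1$. Condition (D2) is the sufficient descent condition. Power conditions like (D3) are used as restart tests in [26]. When $\|d_k\|$ and $\|v_k\|$ are comparable, (S2) says that $\alpha_k$ lies between positive constants. Under either reference rule, (S1) gives
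$$F(x_k)\le C_k,\qquad C_{k+1}\le C_k.\tag{3.3}$$

The next three lemmas show how Steps 2 and 3 are realized.

**Lemma 3.1.** Assume (D2). Start from a trial step $\alpha$ with $\alpha\|d_k\|^2/\|v_k\|^2\in[a_0,b]$, where $a_0>0$, and multiply it by factors in $[\lambda',\lambda'']\subset(0,1)$ until (S1) holds. This process terminates, and (S2) holds with $a=\min\{a_0,2\lambda'(1-\rho)c/L\}$.

**Proof.** We have $F_i(x_k+\alpha d_k)\le F_i(x_k)+\alpha\psi(x_k,d_k)+\frac L2\alpha^2\|d_k\|^2$. By (3.3) and (D2), every $\alpha$ with $\alpha\|d_k\|^2\le2(1-\rho)c\|v_k\|^2/L$ is accepted. ∎

The memory coefficients of [7, 8] are
$$\beta_{kj}=\frac{\|v_k\|^2}{N_k\phi_{kj}},\qquad\phi_{kj}>\frac{\psi(x_k,d_{k-j})+\|JF(x_k)\|\|d_{k-j}\|}{\gamma_k}.\tag{3.4}$$
We add a safeguard, with an arbitrarily small fixed $\nu>0$:
$$\phi_{kj}\ge\nu\|v_k\|\|d_{k-j}\|.\tag{3.5}$$

**Lemma 3.2.** If $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$, then (3.4) and (3.5) imply (D1)–(D3) with $p=1$. The trial steps of [8], namely a number in a fixed compact subinterval of $(0,\infty)$ or the number $-\psi(x_k,d_k)/\|d_k\|^2$, satisfy the hypothesis of Lemma 3.1.

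**Proof.** Put $J=\|JF(x_k)\|>0$, $B=\sum_j\beta_{kj}\|d_{k-j}\|$ and $\Psi=\sum_j\beta_{kj}\psi(x_k,d_{k-j})$. Then $\Psi\le JB$, and (3.4) gives $\Psi+JB\le\gamma_k\|v_k\|^2$. By sublinearity,
$$-J\|d_k\|\le\psi(x_k,d_k)\le-\gamma_k\|v_k\|^2+\Psi\le\min\Big\{-JB,\ -\frac{\gamma_k}2\|v_k\|^2\Big\}.$$
This proves (D1) and (D2). By (3.5), $\|d_k\|\le(\gamma_{\max}+1/\nu)\|v_k\|$, which gives (D3). Since also $-\psi(x_k,d_k)\le\|v_k\|\|d_k\|$, the quantities $\|d_k\|^2$, $\|v_k\|^2$ and $-\psi(x_k,d_k)$ are comparable. The last assertion follows. ∎

**Remark 3.2.** Without (3.5), the max-type algorithm of [8] can diverge on $F(x)=x^2/2$. Take $N=1$, $M=2$, $\gamma_k=1/2$, $\rho\le1/2$ and trial step $1$. If $x_kd_{k-1}<0$, then (3.4) allows every $\beta_{k1}>0$. If $x_kd_{k-1}>0$, it allows $x_{k+1}=3x_k/5$. With $a_l=1+2^{-l}$ and sufficiently small $\epsilon_l>0$, every step of
$$a_0,\ \tfrac12a_0,\ \epsilon_0,\ -a_1,\ -\tfrac35a_1,\ -\epsilon_1,\ a_2,\ \tfrac35a_2,\ \epsilon_2,\ \dots$$
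is therefore allowed, and it satisfies (S1) because $C_k\ge a_l^2/2$ for $3l\le k\le3l+2$.

For CG methods we write $d_k=v_k+\beta_kd_{k-1}$. The Polak–Ribière–Polyak and Liu–Storey parameters [5, 27] are
$$\beta_k^{PRP}=\frac{\psi(x_{k-1},v_k)-\psi(x_k,v_k)}{\|v_{k-1}\|^2},\qquad\beta_k^{LS}=\frac{\psi(x_{k-1},v_k)-\psi(x_k,v_k)}{-\psi(x_{k-1},d_{k-1})}.$$

**Lemma 3.3.** Suppose that the steps satisfy (S2). Let $\beta_k$ be one of
$$(\beta_k^{PRP})_+,\qquad(\beta_k^{LS})_+,\qquad\min\big\{(\hat\beta_k)_+,\ \kappa_0\|v_k\|^p/\|d_{k-1}\|\big\},$$
where $\hat\beta_k\in\mathbb R$ is arbitrary and $\kappa_0>0$ is fixed. Reset $\beta_k$ to zero if $\psi(x_k,d_k)>-\|v_k\|^2/2$. Then (D1)–(D3) hold, with $p=1$ in the first two cases.

**Proof.** The reset gives (D2) with $c=1/2$. Hence $\langle v_k,d_k\rangle\ge\|v_k\|^2/2$, and
$$\beta_k^2\|d_{k-1}\|^2=\|d_k-v_k\|^2\le\|d_k\|^2.$$
This is (D1). Condition (D3) is clear in the third case. In the first two, the numerator is at most $L\alpha_{k-1}\|d_{k-1}\|\|v_k\|$ and the denominator is at least $\|v_{k-1}\|^2/2$. Thus (S2) gives $\beta_k\|d_{k-1}\|\le2Lb\|v_k\|$. ∎

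The reset never occurs after an exact line search, that is, when $\psi(x_k,d_{k-1})=0$.

## 4. Full convergence of the algorithms

In this section we assume:

**(A)** Every $F_i$ is convex.

If Algorithm 3.1 stops, it does so at a weak Pareto optimal point. We therefore consider an infinite run and define
$$Z=\{z\in\mathcal H:F(z)\le C_k\text{ for all }k\}.$$

**Remark 4.1.** The sets $\{F\le C_k\}$ are weakly closed. By (3.3), every weak cluster point of $\{x_k\}$ lies in $Z$. Hence $Z\ne\emptyset$ if the level set $\{F\le F(x_0)\}$ is bounded, as assumed in [8]. For $m=1$ it suffices that a minimizer exists.

Constants in this section depend only on $L$ and the parameters of Step 0, including $M$ or $\eta$. They do not depend on $x_0$, $\mathcal H$ or $m$. We write $X\lesssim Y$ if $X\le KY$ for such a constant $K$. Put
$$s_k=\|x_{k+1}-x_k\|,\qquad\delta_k=-\alpha_k\psi(x_k,d_k)>0,\qquad E_k=\sum_{j\ge k}\delta_j.$$
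From (S2), (D2) and the Lipschitz continuity of the gradients, with $K_0=Lb/(2c)$,
$$s_k^2\le\frac bc\,\delta_k,\qquad F(x_{k+1})\le F(x_k)+K_0\delta_ke.\tag{4.1}$$
In the next three lemmas we assume $Z\ne\emptyset$, so that $C_\infty=\lim_kC_k$ is finite.

**Lemma 4.1.** There is a constant $\varepsilon_0>0$ such that $C_k-C_\infty\ge\varepsilon_0E_ke$ for all $k$.

**Proof.** For the rule (3.2), $Q_{k+1}\le1/(1-\eta)$, so
$$C_k-C_{k+1}=\frac{C_k-F(x_{k+1})}{Q_{k+1}}\ge\rho(1-\eta)\delta_ke.$$
It remains to sum.

For the rule (3.1) we use a quantitative form of the backward argument of [9]; compare [21]. Fix $i$ and $k$, and let $Y_j=C_k^i-F_i(x_j)$. For $j>k$, (S1) and (3.3) give $Y_j\ge\rho\delta_{j-1}$. Then (4.1) gives $Y_{j-1}\le(1+K_0/\rho)Y_j$. The maximum defining $C^i_{k+M+1}$ is attained at an index in $[k+1,k+M+1]$. Therefore
$$\rho\delta_k\le Y_{k+1}\le(1+K_0/\rho)^M\big(C_k^i-C_{k+M+1}^i\big).$$
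The claim follows from $\sum_{j\ge k}(C_j-C_{j+M+1})\le(M+1)(C_k-C_\infty)$. ∎

Consecutive steps may have very different sizes, so we smooth the sequence $\{\delta_k\}$. Let $\zeta=(1+\eta)/2$, with $\eta=0$ for the max-type rule, and set
$$\sigma_k=\Big(\sum_{j\ge0}\zeta^{|k-j|}\delta_j\Big)^{1/2},\qquad T_k=\sum_{j\ge k}\sigma_j^2.$$
Directly from the definitions,
$$\delta_j\le\zeta^{-|k-j|}\sigma_k^2,\qquad\sigma_{k+1}\le\zeta^{-1}\sigma_k,\qquad T_k\le\frac{2E_k+\sigma_k^2}{1-\zeta},\qquad T_0\le\frac{2E_0}{1-\zeta}.\tag{4.2}$$
In particular $T_0<\infty$ and $\sigma_k\to0$. Since $\sigma_k^2=T_k-T_{k+1}$, comparison with an integral gives
$$\sum_{k\ge0}\sigma_k^2T_k^{-\theta}\le\frac{T_0^{1-\theta}}{1-\theta}\qquad(0\le\theta<1).\tag{4.3}$$

**Lemma 4.2.** We have
$$\|v_k\|^2\lesssim\sigma_k\|d_k\|\lesssim\sigma_k^2+\sigma_k^{2/(2-p)}.\tag{4.4}$$
Moreover, there are constants $\varepsilon,K_1>0$ such that for every $z\in Z$,
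$$\langle v_k,z-x_k\rangle\ge\mu(z)+2\varepsilon T_k-K_1\big(\sigma_k^2+\sigma_k\|d_k\|\big),\tag{4.5}$$
where $\mu(z)=\min_i(C_\infty^i-F_i(z))\ge0$.

**Proof.** Let $X=\sigma_k\|d_k\|$. By (S2), $a\|v_k\|^2\le s_k\|d_k\|\lesssim X$. Then (D3) gives $X\lesssim\sigma_k(X^{1/2}+X^{p/2})$, and (4.4) follows.

Now put $\lambda=\lambda(x_k)$ and $f=\lambda^\top F$. Since $\nabla f(x_k)=-v_k$, convexity gives
$$\langle v_k,z-x_k\rangle\ge f(x_k)-f(z).$$

For the max-type rule, (4.1) gives $C_{k+M}\le F(x_k)+K_0\sum_{j=k}^{k+M-1}\delta_je$. By Lemma 4.1,
$$f(x_k)-f(z)\ge\mu(z)+\varepsilon_0E_k-(K_0+\varepsilon_0)\sum_{j=k}^{k+M-1}\delta_j,$$
and the last sum is at most $\zeta^{-M}\sigma_k^2$.

For the average-type rule, $C_k$ is a convex combination of $F(x_0),\dots,F(x_k)$, in which $F(x_{k-l})$ has weight at most $\eta^l$ for $l\ge1$. By (4.1) and the Cauchy–Schwarz inequality,
$$f(x_{k-l})-f(x_k)\le\frac{\|v_k\|^2}{2L}+L\|x_{k-l}-x_k\|^2\le\frac{\|v_k\|^2}{2L}+\frac{Lb}c\,l\,\zeta^{-l}\sigma_k^2.$$
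As $\eta<\zeta$, we obtain $\lambda^\top C_k-f(x_k)\lesssim\|v_k\|^2+\sigma_k^2$. Lemma 4.1 also gives $\lambda^\top C_k-f(z)\ge\mu(z)+\varepsilon_0E_k$.

In both cases, (4.5) now follows from the third inequality of (4.2) and the first of (4.4). ∎

The next lemma is the main step. It bounds the total length of the steps that point away from $z$. When $\sigma_k$ is small compared with a suitable power of $T_k$, inequality (4.5) shows that the term $\gamma_kv_k$ turns the direction toward $z$ faster than the memory becomes outdated. The remaining steps have finite total length by (4.3). Following the positive part of an inner product with $x_k-z$ is an idea from the analysis of inertial methods [16], where a contraction factor less than one is available. Here there is no such factor.

**Lemma 4.3.** Let $z\in Z$ and $h_k=\langle d_k,x_k-z\rangle/\|d_k\|$. Then
$$\sup_k\|x_k-z\|+\sum_{k:\,h_k>0}s_k\lesssim\|x_0-z\|+T_0^{1/2}+T_0^{p/2}.$$

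**Proof.** By (4.1) and (4.2), there is a constant $K_2$ with $\|x_k-x_{k-j}\|\le K_2\sigma_k$ for $1\le j\le N_k$. Hence
$$\frac{\langle d_{k-j},x_k-z\rangle}{\|d_{k-j}\|}\le(h_{k-j})_++K_2\sigma_k.$$
The numbers $\beta_{kj}\|d_{k-j}\|/\|d_k\|$ are nonnegative and sum to at most one. Thus (1.1) gives
$$h_k\le\max_{1\le j\le N_k}(h_{k-j})_++K_2\sigma_k-\gamma_k\frac{\langle v_k,z-x_k\rangle}{\|d_k\|},\tag{4.6}$$
where an empty maximum is zero. Define the constants
$$K_3=K_2+\gamma_{\max}K_1,\quad K_4=\max\Big\{\frac{K_1}\varepsilon,\frac{1+K_3}{\gamma_{\min}\varepsilon}\Big\},\quad K_5=N\zeta^{-N}\sqrt{b/c},\quad\tau=\min\Big\{1,\frac{p\varepsilon}{4K_1K_5}\Big\}.$$
Introduce the nonincreasing weights $\omega_k=\tau(T_k/T_0)^{p/2}\le1$ and the set
$$\mathcal E=\big\{k:\ \omega_kT_k\le K_4(\sigma_k^2+\sigma_k\|d_k\|)\big\}.$$

*Step 1: the indices in $\mathcal E$.* If $k\in\mathcal E$, then (4.4) gives $(\omega_kT_k)^r\lesssim\sigma_k$ for $r=1/2$ or for $r=1-p/2$. For that $r$,
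$$\sigma_k=\frac{\sigma_k^2}{\sigma_k}\lesssim T_0^{rp/2}\,\sigma_k^2\,T_k^{-r(1+p/2)}.$$
Since $r(1+p/2)\le1-p^2/4<1$, (4.3) yields
$$\sum_{k\in\mathcal E}\sigma_k\lesssim T_0^{1/2}+T_0^{p/2}.\tag{4.7}$$

*Step 2: a recursion.* Fix $n$ and put $D_n=\max_{k\le n}\|x_k-z\|$. We claim that for $k\le n$,
$$\omega_kh_k\le\max_{1\le j\le N_k}\omega_{k-j}(h_{k-j})_+-\sigma_k+I_k,\tag{4.8}$$
where $I_k=0$ for $k\notin\mathcal E$, and
$$I_k=(1+K_3)\sigma_k+\frac{K_1}\varepsilon D_n\frac{\omega_k\sigma_k^2}{T_k}\quad\text{for }k\in\mathcal E.$$
If $\varepsilon T_k\le K_1\sigma_k^2$, then $k\in\mathcal E$ and $\omega_kh_k\le\omega_kD_n\le I_k-\sigma_k$. Otherwise, (4.5) and (4.6) give
$$h_k\le\max_j(h_{k-j})_++K_3\sigma_k-\gamma_{\min}\varepsilon T_k/\|d_k\|.$$
Multiply by $\omega_k$ and use $\omega_k\le\omega_{k-j}\le1$. For $k\in\mathcal E$, discard the last term. For $k\notin\mathcal E$, use $\omega_k\gamma_{\min}\varepsilon T_k/\|d_k\|\ge(1+K_3)\sigma_k$. This proves (4.8).

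*Step 3: summation along chains.* Let $\mathcal J=\{k\le n:h_k>0\}$ and $P_n=\sum_{k\in\mathcal J}s_k$. If $\mathcal J\neq\emptyset$, let $k_0$ be its largest element. Given $k_t$, look among $k_t-1,\dots,k_t-N$ for elements of $\mathcal J$. If there are any, let $k_{t+1}$ be one that maximizes $\omega_kh_k$. Otherwise stop, and call the last index $k_l$. Adding (4.8) along this chain gives
$$0<\omega_{k_0}h_{k_0}\le\sum_{t=0}^l(I_{k_t}-\sigma_{k_t}).$$
Every integer in $[k_l,k_0]$ has the form $k_t+j$ with $0\le j<N$. By (4.1) and (4.2),
$$\sum_{k=k_l}^{k_0}s_k\le K_5\sum_{t=0}^l\sigma_{k_t}\le K_5\sum_{k=k_l}^{k_0}I_k.$$
Repeat the construction from the largest element of $\mathcal J$ below $k_l$. The resulting intervals are disjoint and cover $\mathcal J$, so $P_n\le K_5\sum_{k\le n}I_k$. By (4.3), $\sum_k\omega_k\sigma_k^2/T_k\le2\tau/p$. With (4.7) and the choice of $\tau$, this gives a constant $K_6$ such that
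$$P_n\le K_6\big(T_0^{1/2}+T_0^{p/2}\big)+\tfrac12D_n.\tag{4.9}$$

*Step 4: the distance to $z$.* We have
$$\|x_{k+1}-z\|^2=\|x_k-z\|^2+2s_kh_k+s_k^2.\tag{4.10}$$
If $h_k\le0$, the squared distance grows by at most $s_k^2$. If $h_k>0$, the distance grows by at most $s_k$. Induction, using $\sqrt{(A+P)^2+s^2}\le\sqrt{A^2+s^2}+P$ for $A,P\ge0$, gives
$$D_n\le\Big(\|x_0-z\|^2+\sum_ks_k^2\Big)^{1/2}+P_n.$$
Since $\sum_ks_k^2\lesssim T_0$, this inequality and (4.9) give the required bound on $D_n+P_n$, uniformly in $n$. ∎

We can now prove the first main result.

**Theorem 4.1.** Assume (A), and let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1. If $Z=\emptyset$, then $\|x_k\|\to\infty$. If $Z\ne\emptyset$, the following statements hold.

(i) $v(x_k)\to0$, and $\{x_k\}$ converges weakly to a weak Pareto optimal point. In particular, it converges if $\mathcal H=\mathbb R^n$.

(ii) For every $z\in Z$, with $R=\|x_0-z\|$, we have $\sup_k\|x_k-z\|\lesssim R+R^p$.

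(iii) If $p=1$, then $\min_{j<2k}\|v(x_j)\|\lesssim R/k$ for all $k\ge1$.

**Proof.** A bounded subsequence has a weak cluster point, so the first assertion follows from Remark 4.1.

Let $z\in Z$. By Lemma 4.3, $\{x_k\}$ is bounded and $\sum_ks_k(h_k)_+<\infty$. Since $\sum_ks_k^2<\infty$, (4.10) shows that $\|x_k-z\|$ converges. By Proposition 2.2, $\{x_k\}$ converges weakly to a point of $Z$. By (4.4), $v_k\to0$ and $\sigma_k\|d_k\|\to0$.

Letting $k\to\infty$ in (4.5) now gives $\mu(z)=0$ for every $z\in Z$. If $F(z')<F(z)$ for some $z\in Z$, then $z'\in Z$ and $\mu(z')>0$, a contradiction. Hence all points of $Z$ are weak Pareto optimal, which proves (i).

For $z\in Z$, the function $f=\lambda(z)^\top F$ has zero gradient at $z$. By Lemma 4.1 and (4.2),
$$T_0\lesssim f(x_0)-f(z)\le LR^2/2.$$
Lemma 4.3 now gives (ii).

If $p=1$, then (4.4) gives $\|v_k\|\lesssim\sigma_k$. From (4.5), (ii) and $\sigma_k^2\le T_0\lesssim R^2$ we obtain $T_k\lesssim R\sigma_k$. Hence
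$$R^{-2}\lesssim\sigma_k^2/T_k^2\le1/T_{k+1}-1/T_k,$$
so $T_k\lesssim R^2/k$. Finally, $k\min_{k\le j<2k}\|v_j\|^2\lesssim T_k$, which proves (iii). ∎

For $m=1$, the set $Z$ is exactly the set of minimizers. Thus $R$ can be taken to be the distance from $x_0$ to that set, even when the level sets are unbounded.

**Corollary 4.1.** Assume (A) and $Z\ne\emptyset$. Conclusion (i) of Theorem 4.1 holds for:

(a) both algorithms of [8], with directions (1.1), reference rules (3.1) and (3.2), $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$, backtracking as in Lemma 3.1, and the safeguard (3.5);

(b) the CG methods of Lemma 3.3, with any steps satisfying (S1) and (S2).

**Proof.** By Lemmas 3.1–3.3, these are instances of Algorithm 3.1. ∎

The following example shows that the memory structure cannot be omitted.

**Example 4.1.** Let $0<p<1$, $r=1/(1-p)$, and
$$f(x)=\int_0^{(\|x\|-1)_+}\min\{t,1\}^r\,dt,\qquad x\in\mathbb R^2.$$
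This function is convex and has a Lipschitz gradient. Write $\|x_k\|=1+t_k$ and $g_k=\|v_k\|=t_k^r$. Let $n_k$ be the counterclockwise unit vector orthogonal to $x_k$, and take
$$d_k=v_k+g_k^pn_k,\qquad\alpha_k=g_k^{2-2p}.$$
For small $t_0>0$,
$$(1-g_k/2)\,g_k^{3-2p}\le t_k-t_{k+1}\le g_k^{3-2p}\le t_k^3.$$
Hence $t_k\downarrow0$, and (D2), (D3), (S1) and (S2) hold. The polar angle increases at step $k$ by an amount between $g_k^{2-p}/2$ and $g_k^{2-p}$. Since $g_k^{2-p}\ge(t_k-t_{k+1})/t_k$, these increments have infinite sum. Every point of the unit circle is therefore a cluster point.

## 5. Nonconvergence of the Fletcher–Reeves and Dai–Yuan methods

Let $m=1$ and $g_k=\nabla f(x_k)$. The Fletcher–Reeves method is
$$d_0=-g_0,\qquad d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}.\tag{5.1}$$
With exact line searches it coincides with the Dai–Yuan and conjugate descent methods.

**Theorem 5.1.** For every $\rho\in(0,1/4)$ there are a convex coercive function $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient and a point $x_0$ for which (5.1), with exact line searches, has the following properties.

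(i) Each line search has a unique solution $\alpha_k$. It satisfies (S1) with $C_k=f(x_k)$, and (S2) with $a=1/2$, $b=3/2$.

(ii) Conditions (D1) and (D2) hold with $c=1$. Moreover, $1/2\le\|d_k\|\le1$ and $\|g_k\|=(2k+1)^{-1/2}$.

(iii) The sequence $\{x_k\}$ does not converge. Its cluster points form a nondegenerate segment.

Thus all hypotheses of Theorem 4.1 hold, except that $p=0$. The steps also satisfy the strong Wolfe curvature condition for every value of its parameter. Taking $F_1=\dots=F_m=f$ gives an example for each $m$.

Powell [28] observed that the Fletcher–Reeves method can follow a slow planar spiral. We build such a spiral from the initial direction $-g_0$, and use small gradient components to move it back and forth along its axis.

**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $i$ be the imaginary unit. The notation of this proof is independent of Section 4. Put $G_k=(2k+1)^{-1/2}$ and let $\epsilon>0$ be sufficiently small. All constants in $O(\cdot)$ are absolute.

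*Step 1: directions and gradients.* Let $\Lambda(t)=(t-1)^2(2-t)^2$. Set $q_{-1}=q_0=0$ and
$$q_k=\pm\epsilon2^l\Lambda(k/2^l)\qquad(2^l\le k\le2^{l+1},\ l\ge0),$$
with one sign for each block, to be chosen later. Put $r_k=q_k-q_{k-1}$. Since $\Lambda$ and $\Lambda'$ vanish at $1$ and $2$, for every choice of signs
$$q_k=O(\epsilon k),\qquad r_k=O(\epsilon),\qquad r_{k+1}-r_k=O(\epsilon G_k^2).$$
Define $t_0=0$ and
$$P_k=\sqrt{(k+1)^2-q_k^2}\ \ (k\ge-1),\qquad t_k=-\frac{q_{k-1}r_k}{P_{k-1}}\ \ (k\ge1),\qquad R_k=\sqrt{2k+1-r_k^2-t_k^2}.$$
Then $t_k=O(\epsilon^2)$ and $(P_{k-1}+t_k)^2+R_k^2=P_k^2$. Hence there is $\vartheta_k\in(0,\pi/2]$ with
$$P_k\exp(i\vartheta_k)=P_{k-1}+t_k+iR_k.$$
We have $\vartheta_0=\pi/2$, and
$$\sin\vartheta_k=\frac{1+O(\epsilon^2)}{(k+1)G_k},\qquad\cos\vartheta_k=\frac k{k+1}+O(\epsilon^2G_k^2),\qquad\tan\frac{\vartheta_k}2=(1+O(\epsilon^2))G_k.\tag{5.2}$$
Let $w_0=1$, $w_{k+1}=w_k\exp(i\vartheta_k)$ and $U_k=(iP_kw_{k+1},q_k)$, so that $U_{-1}=0$ and $\|U_k\|=k+1$. The vector
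$$U_k-U_{k-1}=\big((it_k-R_k)w_k,\ r_k\big)$$
has squared norm $2k+1$. It is orthogonal to $U_{k-1}$, because $t_kP_{k-1}+r_kq_{k-1}=0$. Set
$$d_k=G_k^2U_k,\qquad g_k=-G_k^2(U_k-U_{k-1})=(\pi_k,\chi_k),$$
where $\pi_k=G_k^2(R_k-it_k)w_k$ and $\chi_k=-G_k^2r_k$. Then $\|g_k\|=G_k$, relation (5.1) holds, $\langle g_{k+1},d_k\rangle=0$ and $\|d_k\|=(k+1)/(2k+1)$. These identities give (ii), once the $g_k$ are shown to be gradients.

*Step 2: iterates.* Put
$$A_k=G_k^2R_k,\qquad B_k=\frac{A_{k+1}-A_k\cos\vartheta_k}{\sin\vartheta_k},\qquad\xi_k=(A_k+iB_k)w_k.$$
The real part of $\xi_k\overline{w}_{k+1}$ is $A_{k+1}$. Therefore
$$\xi_{k+1}-\xi_k=i\ell_kw_{k+1},\qquad\ell_k=B_{k+1}-B_k\cos\vartheta_k+A_k\sin\vartheta_k.$$
Let $y_0=0$, $y_{k+1}=y_k+\ell_kq_k/P_k$ and $x_k=(\xi_k,y_k)$. Then
$$x_{k+1}=x_k+\alpha_kd_k,\qquad\alpha_k=\frac{\ell_k}{P_kG_k^2}.$$

We have $A_k=G_k+O(\epsilon^2G_k^3)$. By (5.2), $B_k=B_k^0+O(\epsilon^2G_k^2)$, where
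$$B_k^0=(k+1)G_kG_{k+1}-kG_k^2=\tfrac12\Big(G_k^2+\sqrt{1+G_k^2G_{k+1}^2}-1\Big).$$
Thus $0<B_k^0\le G_k^2(\frac12+\frac14G_{k+1}^2)$. Since $G_{k+1}^2\le1/3$ and $kG_k^2=(1-G_k^2)/2$,
$$B_k^0\le\tfrac7{12}G_k^2,\qquad0\le kB_k^0\le\tfrac14.\tag{5.3}$$
Moreover,
$$(k+1)\ell_k=1+(k+1)B_{k+1}^0-kB_k^0+O(\epsilon^2).\tag{5.4}$$
Consequently $\alpha_k\|d_k\|^2/\|g_k\|^2=(k+1)^2\ell_k/P_k$ lies in $[1/2,3/2]$. This is (S2).

The numbers $P_k,t_k,R_k$, and hence $\ell_k$, do not depend on the signs. On the block $[2^l,2^{l+1}]$, $l\ge1$, the sequence $y_k$ moves monotonically in the direction of the chosen sign. Its total displacement $\sum_k\ell_k|q_k|/P_k$ on the block is comparable to $\epsilon2^{-l}\sum_k\Lambda(k/2^l)$, and so lies between two positive absolute multiples of $\epsilon$.

Choose the minus sign if $y_{2^l}>0$, and the plus sign otherwise. Then $y_k=O(\epsilon)$, and $\{y_k\}$ is not a Cauchy sequence. Since $\xi_k\to0$ and $y_{k+1}-y_k=O(\epsilon G_k^2)$, statement (iii) follows.

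*Step 3: separation of the gradients.* We claim that
$$|G_jw_j-G_kw_k|\ge\tfrac35(G_j^2+G_k^2)\qquad(j>k).\tag{5.5}$$
Let $\Theta=\vartheta_k+\dots+\vartheta_{j-1}$. If $\Theta\le3\pi/2$, the distance from $G_kw_k$ to the ray through $w_j$ is at least
$$G_k\sin\vartheta_k=\frac{1+O(\epsilon^2)}{k+1}.$$
As $G_k^2+G_j^2\le G_k^2+G_{k+1}^2\le4/(3(k+1))$, (5.5) follows.

Suppose that $\Theta>3\pi/2$. For every $l$,
$$\vartheta_l\le2.3\,(G_{l+1}^{-1}-G_l^{-1}).$$
For $l=0$ this reads $\pi/2\le2.3(\sqrt3-1)$. For $l\ge1$ it follows from $\vartheta_l\le2\tan(\vartheta_l/2)$, (5.2) and
$$G_{l+1}^{-1}-G_l^{-1}=\frac{2G_l}{1+G_l/G_{l+1}}\ge\frac{2G_l}{1+\sqrt{5/3}},$$
because $1+\sqrt{5/3}<2.3$. Hence $\Delta=G_j^{-1}-G_k^{-1}>2$. Since $G_k-G_j=\Delta G_jG_k$ and $G_jG_k\le1/(1+\Delta)$,
$$G_j^2+G_k^2\le G_jG_k\Big(2+\frac{\Delta^2}{1+\Delta}\Big)\le\tfrac53\Delta G_jG_k=\tfrac53(G_k-G_j).$$
The second inequality is equivalent to $(2\Delta+3)(\Delta-2)\ge0$. This proves (5.5).

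Now put $u_k=|\xi_k-\pi_k|=|B_k+G_k^2t_k|$ and $\Pi_{jk}=|\pi_j-\pi_k|$. We have $\pi_k=G_kw_k+O(\epsilon^2G_k^2)$ and $u_k\le(\frac7{12}+O(\epsilon^2))G_k^2$. Since $\frac7{12}\cdot\frac53<0.98$, (5.5) gives, for $j\ne k$,
$$u_j+u_k\le0.98\,\Pi_{jk},\qquad G_j^2+G_k^2\le2\Pi_{jk},\qquad|G_j-G_k|\le2\Pi_{jk}.\tag{5.6}$$
In particular, $|\xi_j-\xi_k|\le2\Pi_{jk}$ and $\|g_j-g_k\|\le2\Pi_{jk}$.

*Step 4: the function.* Define
$$f_k=\tfrac12|\xi_k|^2+c_k,\qquad c_k=-\sum_{l\ge k}\chi_l(y_{l+1}-y_l)=O(\epsilon^2G_k^2).$$
For $j\ne k$,
$$f_j-f_k-\langle g_k,x_j-x_k\rangle=\tfrac12\big(|\xi_j-\pi_k|^2-u_k^2\big)+V_{jk},\tag{5.7}$$
where $V_{jk}=c_j-c_k-\chi_k(y_j-y_k)$. By (5.6), $|\xi_j-\pi_k|\ge u_k+0.02\,\Pi_{jk}$. The first term on the right is therefore at least $2\cdot10^{-4}\Pi_{jk}^2$.

We next show that
$$V_{jk}=O\big(\epsilon^2(G_j-G_k)^2\big).\tag{5.8}$$
Up to sign, $V_{jk}$ is the sum of $(\chi_l-\chi_k)(y_{l+1}-y_l)$ over $\min\{j,k\}\le l<\max\{j,k\}$. Also $\chi_{l+1}-\chi_l=O(\epsilon G_l^4)$.

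- If $(j+1)/(k+1)\in[1/2,2]$, this gives $V_{jk}=O(\epsilon^2(j-k)^2G_k^6)$, and $|G_j-G_k|$ is comparable to $|j-k|G_k^3$.
- Otherwise, the bounds on $c_j$, $c_k$, $y_j$ and $y_k$ give $V_{jk}=O(\epsilon^2(G_j^2+G_k^2))$, and $G_j$ and $G_k$ differ by a factor of at least $\sqrt2$.

This proves (5.8). By (5.6), the left side of (5.7) is thus at least $10^{-4}\Pi_{jk}^2$ for small $\epsilon$.

Subtract from the data $(f_k,g_k)$ the values and gradients of $10^{-5}|\xi|^2$ at $x_k$. This lowers (5.7) by at most $4\cdot10^{-5}\Pi_{jk}^2$, and the new gradients differ by at most $3\Pi_{jk}$. By Proposition 2.3, a convex function $\tilde f$ with Lipschitz gradient interpolates the new data. Let $\mathcal B$ be a closed ball containing all the $x_k$, and set
$$f(x)=\tilde f(x)+10^{-5}|\xi|^2+\operatorname{dist}(x,\mathcal B)^2,\qquad x=(\xi,y).$$
Then $f$ is convex and coercive, has a Lipschitz gradient, and satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. It is strictly convex on each search line, because $P_k>0$. Since $\langle g_{k+1},d_k\rangle=0$, the point $x_{k+1}$ is the unique minimizer on that line.

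*Step 5: the Armijo condition.* Put $B'=B_{k+1}+G_{k+1}^2t_{k+1}$. Then
$$\xi_{k+1}-\pi_{k+1}=iB'w_{k+1},\qquad\xi_k-\pi_{k+1}=i(B'-\ell_k)w_{k+1}.$$
Apply (5.7) and (5.8) with the gradient $g_{k+1}$, which is orthogonal to $x_k-x_{k+1}$. We obtain
$$f_k-f_{k+1}=\tfrac12\ell_k(\ell_k-2B')+O(\epsilon^2G_k^6).$$
Since $-\alpha_k\langle g_k,d_k\rangle=\ell_k/P_k$, (5.3) and (5.4) yield
$$\frac{f_k-f_{k+1}}{-\alpha_k\langle g_k,d_k\rangle}=\frac{1-(k+1)B_{k+1}^0-kB_k^0}2+O(\epsilon^2)\ge\frac14-O(\epsilon^2).$$
For small $\epsilon$ this exceeds $\rho$ for every $k$, which completes the proof of (i). ∎

## 6. Conclusion

On smooth convex problems, nonnegative memory satisfying (D1) preserves the full convergence of steepest descent. This holds under both nonmonotone line searches, for any number of objectives, and with constants independent of the dimension. It establishes the statement announced in [8] for convex objectives, once the safeguard (3.5) is added. Any positive exponent in (D3) suffices. Boundedness of the directions does not, as the Fletcher–Reeves and Dai–Yuan methods show in $\mathbb R^3$.

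Two questions remain open. We do not know whether the descent constant $1/2$ in Lemma 3.3 can be replaced by an arbitrary positive constant in Corollary 4.1(b). We also do not know whether a counterexample as in Theorem 5.1 exists for $1/4\le\rho<1/2$.
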